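# The Competitive Ratio of Stochastic Online Scheduling on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with independent random processing times arrive over time and must be scheduled nonpreemptively on $m$ identical machines, so as to minimize the expected total weighted completion time. The published competitive ratios grow linearly in $\Delta$, an upper bound on the squared coefficients of variation. We show that, for every fixed $m\ge 2$, the best competitive ratio of an online policy that is told $\Delta$ equals $(\log\Delta)^{\gamma_m}$ up to powers of $\log\log\Delta$, where $\gamma_2=1/3$ and $\gamma_m=(m-2)/(m-1)^2$ for $m\ge3$. The upper bound is attained by a deterministic policy that runs in polynomial time, given access to means, truncated means, and tail probabilities. The lower bound holds for randomized policies of unlimited computing power. For arbitrary distributions with finite means, the same result holds with a known bound on the number of jobs in place of $\Delta$.

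## 1 Introduction

We consider $n$ jobs and $m$ identical parallel machines. Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and a random processing time $P_j\ge 0$ with mean $\mu_j\in(0,\infty)$. The processing times are independent. Once started, a job occupies its machine until its completion time $C_j$, and only then is $P_j$ revealed. A nonanticipative policy (Möhring, Radermacher, and Weiss 1984) starts jobs one after another on the basis of what it has observed. Several starts may occur at the same instant, and a job of length zero completes at once. The cost of a policy is $E[\sum_j w_jC_j]$, and $\mathrm{OPT}$ is the infimum of this cost over all nonanticipative policies that know the instance in advance.

On one machine without release dates, it is optimal to sequence by nonincreasing $w_j/\mu_j$ (Rothkopf 1966). For parallel machines, Möhring, Schulz, and Uetz (1999) obtained guarantees that are linear in a bound $\Delta$ on $\mathrm{Var}[P_j]/\mu_j^2$. In the absence of release dates, von Aspern, Schulz, and Vairo (2026) recently reduced this to $O(\sqrt\Delta)$. Policies that fix the machine assignment lose a factor $\Omega(\Delta)$ (Skutella, Sviridenko, and Uetz 2016), and index policies lose $\Omega(\Delta^{1/4})$ (Eberle et al. 2019).

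Guarantees that avoid $\Delta$ have been published for unit weights without release dates. Im, Moseley, and Pruhs (2015) achieved $O(\log^2 n+m\log n)$. For Bernoulli jobs, stronger results are due to Gupta, Moseley, and Zhou (2023), Antoniadis et al. (2025), and Hwang (2026). Hwang also showed that a fixed job order loses $\Omega(\log n)$ on two machines. Von Aspern, Schulz, and Vairo (2026) list distribution-independent guarantees for weighted jobs as a major open question.

In stochastic online scheduling (Chou et al. 2006; Megow, Uetz, and Vredeveld 2006), the policy learns of a job, its weight, and its distribution only at the release date. It is $\rho$-competitive if its cost never exceeds $\rho\cdot\mathrm{OPT}$. Schulz (2008) gave a randomized $(2+\Delta)$-competitive policy and a deterministic one with ratio $\max\{2.618,\,2.309+1.309\Delta\}$. Linear bounds for unrelated machines followed (Gupta et al. 2020; Jäger 2023). Jäger also pointed out that, on a single machine, the ratios of Schulz's policies do not depend on $\Delta$. This raises the question of how much an online policy must pay for variability once there is a second machine. To our knowledge, the only published lower bounds that apply to all online policies are constants inherited from deterministic scheduling.

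In this paper, we answer the question for every fixed $m\ge2$. As $\Delta\to\infty$, the best competitive ratio of a policy that is told $\Delta$, deterministic or randomized, is

$$(\log\Delta)^{\gamma_m}\,(\log\log\Delta)^{\pm O(1)},\qquad \gamma_2=\frac13,\qquad \gamma_m=\frac{m-2}{(m-1)^2}\quad(m\ge3).$$

The exponents for $m=2,3,4,5$ are $1/3,\ 1/4,\ 2/9,\ 3/16$. Thus no constant ratio is possible even on two machines, yet the true dependence on $\Delta$ is sublogarithmic. The same formula holds for arbitrary distributions if $\Delta$ is replaced by a known bound on $n$. Off-line, our method also gives a $(\log\log n)^{O(1)}$-approximation on two machines, with weights and release dates. Table 1 summarizes the results.

**Table 1.** Bounds for a fixed number $m\ge2$ of machines. Entries marked $*$ suppress powers of $\log\log\Delta$ or $\log\log n$, and the policy is told the bound on $\Delta$ or $n$.

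| Model | Upper bound | Lower bound | Reference |
|---|---|---|---|
| off-line, $r_j=0$ | $O(\sqrt\Delta)$ | – | von Aspern et al. (2026) |
| off-line, $r_j=0$, $w_j=1$ | $O(\log^2 n)$ | – | Im et al. (2015) |
| off-line, $m=2$ | $(\log\log n)^{O(1)}$ | – | Corollary 7 |
| online | $2+\Delta$ | – | Schulz (2008) |
| online | $(\log\Delta)^{\gamma_m}\ *$ | $(\log\Delta)^{\gamma_m}\ *$ | Theorems 6, 8 |
| online, any distributions | $(\log n)^{\gamma_m}\ *$ | $(\log n)^{\gamma_m}\ *$ | Theorems 6, 8 |

Several ingredients come from earlier work. From Schulz (2008) we take the plan of solving a relaxation greedily online and holding each job back until a time read off from the solution. Geometrically growing rounds go back to Hall et al. (1997). Im, Moseley, and Pruhs (2015) introduced the joint control of truncated means and tail probabilities for this objective. Our lower bound uses many job lengths that contribute equally to the delay, as does that of Hwang (2026). The new elements are a relaxation over sets of $m$ jobs that block all machines, two rules that postpone jobs after long jobs have been observed, and a construction that defeats adaptive policies.

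## 2 Two Relaxations

Throughout, $m\ge2$ is fixed. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide constants that depend only on $m$. Jobs are indexed in order of arrival. We write $\mathbb D=\{2^k:k\in\mathbb Z\}$ and $p_j(t)=\Pr(P_j>t)$. For a set $J$ of jobs, $w(J)=\sum_{j\in J}w_j$ and $\pi(J)=\prod_{j\in J}w_j$. Both relaxations reduce to the following fact about knapsacks.

**Lemma 1.** *Let items with sizes $a_i\ge0$ and values $c_i\ge0$, not both zero, be sorted by nonincreasing $c_i/a_i$, and let $A_i=a_1+\dots+a_i$. If $z_i\in[0,1]$ and $\sum_i a_iz_i\le u$, then $\sum_i c_i(1-z_i)\ge\frac12\sum_{i:A_i>2u}c_i$.*

*Proof.* The greedy fractional packing minimizes the left-hand side. An item with $A_i>2u$ has $a_i>0$, and its packed part has size $(u-A_i+a_i)^+\le a_i/2$. ∎

The first relaxation looks at one time $t$. Sort the jobs by nondecreasing $p_k(t)/w_k$, breaking ties by index, and let $A_j(t)$ be the sum of $p_k(t)$ over the jobs up to and including $j$. Define $X_j(t)$ in the same way, with $E[\min\{P_k,t\}]/t$ in place of $p_k(t)$.

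**Lemma 2.** *For every nonanticipative policy and every $t>0$,*
$$\sum_j w_j\Big(\min\{1,A_j(t)\}^m+\mathbf 1[X_j(t)>4m]\Big)\lesssim\sum_j w_j\Pr(C_j>t).$$

*Proof.* We may assume that the policy is deterministic. Cut the sequence in which jobs are started into stretches, ending a stretch with each job that has $P_j>t$. Let $\Gamma_i$ be the sum of $p_j(t)$ over the jobs of the $i$th stretch with $P_j\le t$, and let $\Gamma=\Gamma_1+\dots+\Gamma_m$.

Within a stretch, take the exponential of the accumulated sum, and set it to zero when a job with $P_j>t$ occurs. This is a nonnegative supermartingale, because $(1-p)e^p\le1$. Hence $\Pr(\Gamma_i\ge u)\le e^{-u}$ conditionally on the earlier stretches, and $\Pr(\Gamma\le mu)\ge(1-e^{-u})^m$.

After $m$ jobs with $P_j>t$ have been started, no further job starts by time $t$. So the jobs completed by time $t$ satisfy $\sum p_j(t)\le\Gamma$. By Lemma 1, the remaining weight is at least $\frac12\sum_j w_j\mathbf 1[A_j(t)>2\Gamma]$. Taking expectations, with $u=A_j(t)/(3m)$, bounds the first term.

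On each machine, the jobs started by time $t$ satisfy $\sum\min\{P_j,t\}\le2t$. Whether $j$ is started by time $t$ is independent of $P_j$. Thus $\sum_j\Pr(C_j\le t)\,E[\min\{P_j,t\}]/t\le2m$, and Lemma 1 bounds the second term. ∎

This relaxation can be used online. Suppose that we are given a number $M\ge2$ with
$$M\ge\min\{n,\ 6m(1+\Delta)\}.\tag{1}$$
Let $K\ge2$ be the least power of two with $2^K\ge M^2K^m$. Put $Q=K^m$ and $h=\log_2Q$. Then $K=\Theta(\log M)$ and $h=O(\log K)$.

For $T\ge r_j$, define $A_j(t,T)\le A_j(t)$ and $X_j(t,T)\le X_j(t)$ as above, using only the jobs released by time $T$. The *level* $\tau_j$ of job $j$ is the least $T\in\mathbb D$ such that
$$T\ge\max\{r_j,\mu_j\},\qquad X_j(T,T)\le4m,\qquad\sum_{t\in\mathbb D\cap[T,\,2^KT)}t\,A_j(t,T)^m\le T.\tag{2}$$
By Markov's inequality, every $T\ge\max\{r_j,2\sum_k\mu_k\}$ in $\mathbb D$ satisfies (2). So the level exists, and it is known at time $\tau_j$. For $t\in\mathbb D\cap[\tau_j,2^K\tau_j)$, put
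$$f_j(t)=\max\Big\{A_j(t,\tau_j),\Big(\frac{\tau_j}{Kt}\Big)^{1/m}\Big\},\qquad u_j(t)=t\,f_j(t)^m,\qquad b_j(t)=\frac{p_j(t)}{f_j(t)}.$$
For all other $t\in\mathbb D$, put $u_j(t)=b_j(t)=0$. By (2),
$$\sum_{t\in\mathbb D}u_j(t)\le2\tau_j.\tag{3}$$

**Lemma 3.** *We have $\sum_jw_j\tau_j\lesssim\mathrm{OPT}$. Moreover, for $T\le t$ in $\mathbb D$, the following sums over the jobs of level $T$ satisfy*
$$\sum E[\min\{P_j,T\}]\le4mT,\quad\sum\mu_j\le MT,\quad\sum p_j(t)\le(T/t)^{1/m},\quad\sum b_j(t)\le1+\ln K.$$

*Proof.* Since $\tau_j/2$ violates (2),
$$\tau_j/2\le r_j+\mu_j+\sum_{t\in\mathbb D}t\Big(\min\{1,A_j(t)\}^m+\mathbf 1[X_j(t)>4m]\Big).$$
The first claim follows from Lemma 2, from $E[C_j]\ge r_j+\mu_j$, and from $\sum_{t\in\mathbb D}t\Pr(C_j>t)\le2E[C_j]$.

All jobs of level $T$ are released by time $T$. Applying (2) to the last of them in the relevant order gives the first bound, and also the third for $t<2^KT$.

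For the second bound, $\mu_j\le T$ gives $\sum\mu_j\le nT$. Also, $\min\{P,\theta\}\ge P-P^2/(4\theta)$. With $\theta=(1+\Delta)\mu_j$, this yields
$$(1+\Delta)E[\min\{P_j,T\}]\ge E[\min\{P_j,\theta\}]\ge\tfrac34\mu_j,$$
so $\sum\mu_j\le6m(1+\Delta)T$. For $t\ge2^KT\ge M^2T$, Markov's inequality now gives $\sum p_j(t)\le MT/t\le(T/t)^{1/m}$.

Finally, let $t<2^KT$, $a=(T/t)^{1/m}$, and $\varepsilon=aK^{-1/m}$. The intervals $(A_j(t,T)-p_j(t),\,A_j(t,T)]$ of the jobs of level $T$ are disjoint subsets of $[0,a]$. Hence $\sum b_j(t)\le\int_0^a dy/\max\{y,\varepsilon\}\le1+\ln K$. ∎

Summing over levels, we obtain, for $Y\le t$ in $\mathbb D$,
$$\Lambda_Y(t):=\sum_{j:\tau_j\le Y}p_j(t)\lesssim\min\{(Y/t)^{1/m},\ MY/t\}.\tag{4}$$

The first relaxation allows a different job order for every $t$. A real policy cannot tell how long a running job will last, and the second relaxation exploits this. Fix a deterministic policy, extended arbitrarily to histories that cannot occur, and fix a vector of processing times. For a set $I$ of jobs, the *$I$-run* is the run in which the processing times of $I$ are replaced by $\infty$. Let $\prec_I$ list the jobs in the order in which the $I$-run starts them, followed by the jobs that it never starts, in order of index.

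**Lemma 4.** *(a) For $k\notin I$, the orders $\prec_I$ and $\prec_{I\cup\{k\}}$ coincide up to and including $k$.*

*(b) Let $|J|=m$, and let $k$ be the last member of $J$ in $\prec_J$. If the processing times of $J$ are replaced by any values greater than $t$, then neither $k$ nor any job after $k$ in $\prec_J$ completes by time $t$.*

*Proof.* (a) The two runs agree until $k$ is started, and forever if it is not.

(b) In the $J$-run, either $k$ is never started, or its start blocks the last machine forever. In both cases, none of the jobs in question completes. The run under consideration agrees with the $J$-run through time $t$. ∎

For $Y\in\mathbb D$, define a window of jobs and a window of times by
$$N_Y=\{j:Y/Q<\tau_j\le Y\},\qquad D_Y=\mathbb D\cap[Y,M^2Y).$$
Then $|D_Y|\le K$, and $D_Y\subseteq[\tau_j,2^K\tau_j)$ for all $j\in N_Y$. For a set $J$ of $m$ jobs, the quantity
$$g_Y(J)=\sum_{t\in D_Y}t\prod_{j\in J}p_j(t)$$
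measures how long $J$ is expected to block all machines. Fix a deterministic off-line policy of cost at most $2\,\mathrm{OPT}$, with completion times $C_j^*$, and let $O_Y=\sum_{j\in N_Y}w_jE[C_j^*]$. Every job lies in $h$ windows, so $\sum_YO_Y\le2h\,\mathrm{OPT}$.

Given $R\subseteq N_Y$ and $\delta>0$, sort the $m$-subsets of $R$ by nonincreasing $g_Y(J)/\pi(J)$. Let $\mathcal H_Y(R,\delta)$ be the longest prefix with $\sum\pi(J)\le\delta$.

**Lemma 5.** *The $m$-subsets $J$ of $R$ that lie outside $\mathcal H_Y(R,\delta)$ satisfy*
$$\sum g_Y(J)\lesssim Y+O_Y\,w(R)^{m-1}/\delta.$$

*Proof.* Apply Lemma 4 to the fixed off-line policy and the random processing times. For an $m$-set $J\subseteq R$, let $\omega(J)$ be the weight of the jobs of $R$ at or after the last member of $J$ in $\prec_J$. It depends only on the processing times outside $J$. Put $\omega=\delta/(2w(R)^{m-1})$ and $z_J=\Pr(\omega(J)\le\omega)$.

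Suppose that $\omega(J)\le\omega$. Let $k$ be the last member of $J$, and let $I=J\setminus\{k\}$. By Lemma 4(a), $k$ belongs to the longest final segment of $(R,\prec_I)$ of weight at most $\omega$. Summing over $I$ and taking expectations gives
$$\sum_J\pi(J)z_J\le\omega\,w(R)^{m-1}=\delta/2.\tag{5}$$

For $t\in D_Y$, consider the event that $\{j\in R:P_j>t\}=J$ and $\omega(J)>\omega$. These events are disjoint for different $J$. Each has probability at least $(1-z_J-\Lambda_Y(t))\prod_{j\in J}p_j(t)$. By Lemma 4(b),
$$\sum_{j\in R}w_j\Pr(C^*_j>t)\ge\omega\sum_J(1-z_J)\prod_{j\in J}p_j(t)-\omega\,\Lambda_Y(t)^{m+1}.$$
Multiply by $t$ and sum over $D_Y$. By (4), $\sum_t t\,\Lambda_Y(t)^{m+1}\lesssim Y$, so
$$\sum_J g_Y(J)(1-z_J)\lesssim O_Y/\omega+Y.$$
The claim follows from (5) and Lemma 1, with sizes $\pi(J)$ and values $g_Y(J)$. ∎

## 3 A Deterministic Algorithm

The algorithm, which we call *ASOS* (for Adaptive Stochastic Online Scheduling), has a parameter $x\in\mathbb D\cap[1,K]$. It postpones jobs according to weight budgets $\beta_Y$. For $Y\in\mathbb D$, let
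$$V_Y=\sum_{j:\tau_j\le Y}w_j\tau_j\,(\tau_j/Y)^{1/h},\qquad\beta_Y=V_Y/Y.$$
Since $Q^{1/h}=2$, and by Lemma 3,
$$\sum_{j\in N_Y}w_j\tau_j\le2V_Y,\qquad\beta_{Y'}\le\frac{2Y}{Y'}\beta_Y\ \ \text{for }Y/Q\le Y'\le Y,\qquad\sum_YV_Y\lesssim h\,\mathrm{OPT}.\tag{6}$$
For functions on $\mathbb D$, write $\langle f,f'\rangle=\sum_tf(t)f'(t)$. For a set $I$ of jobs, write $b_I=\prod_{j\in I}b_j$.

Every job carries a *label*, initially its level. To *postpone a job beyond $Y$* means to raise its label to $2Y$, provided that the job is unstarted and its label is less than $2Y$. ASOS works in rounds $Y\in\mathbb D$, in increasing order. Round $Y$ begins at time $xY$ or at the end of round $Y/2$, whichever is later.

As long as an unstarted job has label $Y$, ASOS waits for a free machine and starts the one of least index, say $j$. It then watches $j$, starting nothing else, until $j$ completes or has run for $\tau_j$ time units. A job with $P_j>\tau_j$ is called *long*. Thus ASOS knows whether $j$ is long before it starts another job. The following rules are applied at the beginning of each round and whenever a job is found to be long.

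**Rule A.** In round $Y$, for each set $I\subseteq N_Y$ of jobs found long with $1\le|I|<m$, postpone beyond $Y$ every $k\in N_Y$ such that
$$\beta_Y\langle b_I,u_k\rangle>\sum_{j\in N_Y}w_j\langle b_I,u_j\rangle.$$

**Rule B.** At the beginning of round $S$, before any postponement, do the following for each $Y\in\mathbb D\cap[S,xS]$. Let $R$ be the set of unstarted jobs in $N_Y$ with label at most $Y$, and ignore the pair $(S,Y)$ if $|R|<m$. Let $Y^*$ maximize $\beta_{Y^*}$ over $\mathbb D\cap[S,Y]$, and put
$$\mathcal H=\mathcal H_Y\big(R,\ \beta_{Y^*}\beta_Y^{m-1}\big),\qquad\lambda(I)=\sum_{J\in\mathcal H:\,J\supseteq I}\pi(J\setminus I).$$
The pair $(S,Y)$ causes two kinds of postponement.

- (B1) At once, postpone beyond $Y^*$ every $k\in R$ with $\lambda(\{k\})\ge\beta_Y^{m-1}$.
- (B2) In rounds $S$ through $Y$, for each set $I\subseteq R$ of jobs found long with $1\le|I|<m$ and $\lambda(I)<\beta_Y^{m-|I|}$, postpone beyond $Y$ every $k\in R\setminus I$ with $\lambda(I\cup\{k\})\ge\beta_Y^{m-|I|-1}$.

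One may read $b_I$ as an unnormalized posterior distribution for the time during which $I$ will keep its machines. Rule A holds back jobs that are risky at those times, which protects jobs that have not yet arrived. Rule B uses the jobs already known to keep the sets in $\mathcal H$ from blocking all machines.

Round $S$ uses only jobs of level at most $xS$, so ASOS is an online policy. A label never exceeds $2Q\tau_j$, so every job is started. We count real arithmetic operations, roots, and evaluations of $\mu_j$, $p_j(t)$, and $E[\min\{P_j,t\}]$ as single steps. The levels are found by doubling, only $O(nh)$ rounds involve any work, and each takes $n^{O(m)}K^{O(1)}$ steps. Hence ASOS runs in polynomial time for fixed $m$.

**Theorem 6.** *Let $m\ge2$ be fixed, and let ASOS be given a number $M\ge 2$ that satisfies (1). For a suitable $x$, which depends only on $m$ and $M$, its cost is $O\big(K^{\gamma_m}h^{O(1)}\big)\,\mathrm{OPT}$. In particular, its competitive ratio is $(\log\Delta)^{\gamma_m}(\log\log\Delta)^{O(1)}$ as the given bound $\Delta$ tends to infinity. For arbitrary distributions with finite means, the same holds with a given bound on $n$ in place of $\Delta$.*

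*Proof.* Let $\tilde O(\cdot)$ hide factors $h^{O(1)}$. Let $W_Y$ be the total weight of the jobs that ever carry label $Y$, and let $e_Y$ be the time at which round $Y$ ends. The cost of ASOS is at most
$$\sum_jw_j\mu_j+\sum_{Y\ge\min_j\tau_j}E[W_Y\,e_Y].\tag{7}$$
We fix $Y\ge\min_j\tau_j$, so that $\beta_Y>0$, and bound the two factors in turn.

*The weight of a round.* Consider the postponements beyond some $Z\in\mathbb D$. For each set $I$, Rule A postpones weight at most $\beta_Z$, by Markov's inequality. For Rule B, we use
$$\sum_{k\in R\setminus I}w_k\lambda(I\cup\{k\})=(m-|I|)\lambda(I).$$
Together with the bound on $\lambda(\emptyset)$ in the definition of $\mathcal H$, this shows that one application of (B1) postpones weight at most $m\beta_Z$. The same holds for (B2) and one set $I$. At most $(h+1)^2$ pairs in Rule B postpone beyond $Z$, and all sets $I$ involved consist of long jobs in $N_Z$. Finally, the jobs of level $2Z$ weigh at most $\beta_{2Z}$, and $\beta_Z\le4\beta_{2Z}$.

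Let $\xi$ be one plus the number of long jobs with level in $(Y/(2Q^2),Y]$. We conclude that
$$W_{Y'}\lesssim h^2\xi^{m-1}\beta_{Y'}\qquad\text{for }Y/x\le Y'\le Y.\tag{8}$$
By Lemma 3, $\xi-1$ is a sum of independent indicators with mean at most $2h+1$. So each fixed moment of $\xi$ is $\tilde O(1)$.

Write $\hat E[\varphi]=E[\xi^{m-1}\varphi]$. Suppose that $\varphi\ge0$ depends only on the processing times of at most $m$ jobs, and $\psi\ge0$ only on those of the other jobs. Omitting $m$ jobs from the count changes $\xi$ by a factor of at most $m+1$. Therefore
$$\hat E[\varphi\psi]\lesssim E[\varphi]\,\hat E[\psi].\tag{9}$$

*The end of a round.* Between times $xY$ and $e_Y$, ASOS is always watching a job or waiting for a machine. So either some job of level at most $Y$ is within the first $Y$ units of its processing, or all $m$ machines hold jobs that are past that point. Let $P_J=\min_{j\in J}P_j$. A set $J$ of $m$ jobs holds all machines in the latter way for at most $(P_J-Y)^+$ time units. Hence
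$$e_Y\le xY+\sum_{j:\tau_j\le Y}\min\{P_j,Y\}+\sum_J\ \sum_{t\in\mathbb D,\,t\ge Y}t\,\mathbf 1[P_J>t],\tag{10}$$
where $J$ ranges over the $m$-sets of jobs started in rounds up to $Y$.

By Lemma 3, the jobs of level $T\le Y$ satisfy
$$\sum E[\min\{P_j,Y\}]\le4mT+\sum_{t\in\mathbb D\cap[T,Y)}t\,(T/t)^{1/m}\lesssim Y(T/Y)^{1/m}.$$
By (9), the second term of (10) thus contributes $\tilde O(Y)$ to $\hat E[e_Y]$. Two parts of the third term are equally small. By (4),
$$\sum_{t\in\mathbb D,\,t\ge M^2Y}t\,\Lambda_Y(t)^m\lesssim M^{2-m}Y\le Y,\qquad\sum_{t\in D_Y}t\,\Lambda_{Y/Q}(t)\Lambda_Y(t)^{m-1}\lesssim KQ^{-1/m}Y=Y.$$
So the times $t\notin D_Y$ and the sets $J\not\subseteq N_Y$ contribute $\tilde O(Y)$.

There remain the terms with $J\subseteq N_Y$, $t\in D_Y$, and $P_J>t$. All members of such a set are long. List them as $j_1,\dots,j_m$ in the order in which they are started, and let $S$ be the round in which $j_1$ is started. Call $J$ *early* if $S<Y/x$, and *late* otherwise.

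*Early sets.* Define the function
$$U=\sum_{Y'\le Y:\ N_{Y'}\ne\emptyset}\ \frac1{\beta_{Y'}}\sum_{j\in N_{Y'}}w_ju_j.$$
By (3) and (6), $\sum_tU(t)\le\sum_{Y'\le Y}4Y'=8Y$. Put $B_0=1$ and $B_i=b_{j_1}\cdots b_{j_i}$. If $j_i$ is started in round $Y'\le Y$, then $j_1,\dots,j_i\in N_{Y'}$, and Rule A did not postpone $j_i$ in that round. Hence the sequence of an early set satisfies
$$\tau_{j_1}\le Y/x,\qquad\langle B_{i-1},u_{j_i}\rangle\le\langle B_{i-1},U\rangle\quad(2\le i\le m).\tag{11}$$
The family $\mathcal A$ of all sequences of $m$ distinct jobs in $N_Y$ that satisfy (11) is not random. We claim that
$$\sum_{J\in\mathcal A}g_Y(J)\le8\eta^m(K/x)^{1/m}\,Y,\qquad\text{where }\eta=h(1+\ln K).\tag{12}$$
Note that $\sum_{j\in N_Y}b_j(t)\le\eta$ for all $t$, by Lemma 3.

For a sequence in $\mathcal A$, let $Z_i=\sum_{t\in D_Y}B_i(t)$. Only pairs $(J,t)$ with $B_m(t)>0$ contribute to (12), and for these we define
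$$y_i=\frac{u_{j_i}(t)}{b_{j_i}(t)}\cdot\frac{Z_i}{Z_{i-1}}.$$
The product of the $y_i$ telescopes. Since $Z_m\ge B_m(t)$ and $Z_0\le K$, we get $\prod_iu_{j_i}(t)\le K\prod_iy_i$. Moreover, $t\prod_ip_{j_i}(t)=B_m(t)\prod_iu_{j_i}(t)^{1/m}$. Hölder's inequality therefore gives
$$\sum_{J\in\mathcal A}g_Y(J)\le K^{1/m}\prod_{i=1}^m\Big(\sum_{J,t}B_m(t)\,y_i\Big)^{1/m}.$$
In the $i$th factor, we first sum over $j_{i+1},\dots,j_m$ and obtain
$$\sum_{J,t}B_m(t)\,y_i\le\eta^{m-i}\sum_{(j_1,\dots,j_i)}\frac{Z_i}{Z_{i-1}}\langle B_{i-1},u_{j_i}\rangle,$$
where the sum is over prefixes of sequences in $\mathcal A$ with $Z_i>0$. For fixed $j_1,\dots,j_{i-1}$, we have $\sum_{j_i}Z_i\le\eta Z_{i-1}$. If $i=1$, the inner product is at most $2Y/x$ by (3) and (11), so the right-hand side is at most $2\eta^mY/x$. If $i\ge2$, then (11) bounds the right-hand side by
$$\eta^{m-i+1}\sum_{j_1,\dots,j_{i-1}\in N_Y}\langle B_{i-1},U\rangle\le8\eta^mY.$$
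This proves (12). By (9), the early sets contribute $\tilde O((K/x)^{1/m}Y)$ to $\hat E[e_Y]$.

*Late sets.* Fix one of the at most $h+1$ values $S\in\mathbb D\cap[Y/x,Y]$. Let $R$, $Y^*$, $\mathcal H$, and $\lambda$ belong to the pair $(S,Y)$. A late set $J$ whose first member is started in round $S$ is contained in $R$.

Since $S\le Y^*$, job $j_1$ was not postponed by (B1), so $\lambda(\{j_1\})<\beta_Y^{m-1}$. No member of $J$ was postponed beyond $Y$. By (B2) and induction, $\lambda(\{j_1,\dots,j_i\})<\beta_Y^{m-i}$ for all $i$. Thus $\lambda(J)<1$, which means that $J\notin\mathcal H$.

For a fixed set $J$, the event that $J\subseteq R$ and $J\notin\mathcal H$ depends only on the processing times outside $J$. This is because, on that event, no member of $J$ is started before round $S$. By (9) and Lemma 5, the contribution of these sets is therefore at most a constant times
$$\hat E\Big[\sum_{J\subseteq R,\ J\notin\mathcal H}g_Y(J)\Big]\lesssim\hat E\Big[Y+\frac{O_Y\,w(R)^{m-1}}{\beta_{Y^*}\beta_Y^{m-1}}\Big].$$
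When $R$ is formed, its jobs have labels in $[S,Y]$. So (8) gives $w(R)\lesssim h^3\xi^{m-1}\beta_{Y^*}$, and (6) gives $\beta_{Y^*}\le2x\beta_Y$. Altogether, the late sets contribute $\tilde O(Y+x^{m-2}O_Y/\beta_Y)$.

*Summation.* By (8), $E[W_Ye_Y]\lesssim h^2\beta_Y\hat E[e_Y]$. The bounds above yield
$$E[W_Ye_Y]=\tilde O\Big(\big(x+(K/x)^{1/m}\big)V_Y+x^{m-2}O_Y\Big).$$
Both $\sum_YV_Y$ and $\sum_YO_Y$ are $\tilde O(\mathrm{OPT})$. By (7), the cost of ASOS is
$$\tilde O\big(x+(K/x)^{1/m}+x^{m-2}\big)\,\mathrm{OPT}.\tag{13}$$
Choose $x$ within a factor of two of $K^{1/3}$ if $m=2$, and of $K^{1/(m-1)^2}$ if $m\ge3$. Then all three terms are $O(K^{\gamma_m})$. ∎

The first term of (13) pays only for the delay that lets Rule B see the jobs of higher levels. An off-line policy does not need this delay.

**Corollary 7.** *On two machines, with weights, release dates, and arbitrary distributions of finite mean, the off-line problem has a deterministic $(\log\log n)^{O(1)}$-approximate policy. It runs in polynomial time in the model of computation described above.*

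*Proof.* Take $M=\max\{n,2\}$ and $x=K$, and let round $Y$ begin at time $Y$ or at the end of round $Y/2$, whichever is later. Release dates are respected because $\tau_j\ge r_j$. The term $xY$ in (10) becomes $Y$, and (13) becomes $\tilde O(1)\,\mathrm{OPT}$. ∎

## 4 A Lower Bound

We now show that the exponent in Theorem 6 is optimal. The instances contain a chain of groups $G_0,\dots,G_c$ of decreasing weight and increasing risk. A good policy has to start part of $G_0$ early. Starting part of $G_{i-1}$ is expensive unless part of $G_i$ is started as well. Finally, starting part of $G_c$ endangers a very heavy group that may arrive later.

**Theorem 8.** *Let $m\ge2$ be fixed, and let $\Delta$ be sufficiently large. For every randomized online policy, there is an instance with at most $\Delta$ jobs and squared coefficients of variation at most $\Delta$ on which the policy has cost*
$$\Omega\big((\log\Delta)^{\gamma_m}/(\log\log\Delta)^2\big)\,\mathrm{OPT}.$$
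*This holds even if the policy knows $\Delta$ and has unlimited computing power.*

*Proof.* Let $d=m-1$, let $q$ be a large power of two, and put $\kappa=q^{d^2}$ and $T=\kappa^{\gamma_m}$. Thus $T=q^{1/3}$ if $m=2$, and $T=q^{m-2}$ if $m\ge3$. Let $c=0$ if $m=2$, and $c=m^2\log_2q$ otherwise. Define
$$\alpha_i=(2^iq^d/\kappa)^{1/m}\quad(i\ge0),\qquad\alpha_*=(T/\kappa)^{1/m}.$$
In both cases $\alpha_c/\alpha_*\ge T$. The numbers $\alpha_0,\dots,\alpha_c,\alpha_*$ are at most $a:=2^{c/m}$.

*The instances.* A *scale* is a pair $(i,\Phi)$, where $1\le i\le c+1$ and $\Phi$ is a $d\times d$ matrix with entries in $[q]=\{1,\dots,q\}$. Number the scales $\ell=1,\dots,s$, where $s=(c+1)\kappa$. Put $z=8s4^c$ and $L_\ell=z^{m\ell}$. Every job $j$ will have an intensity $\theta_j$ and a set of scales to which it is *exposed*. Its processing time equals $L_\ell$ with probability $\theta_jz^{-\ell}$ for each such scale $\ell$, and is zero otherwise.

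Instance $\mathcal I_1$ consists of groups $G_0,\dots,G_c$, all released at time $0$. Group $G_i$ has $n_0=dq^{2d}L_s$ jobs, each of weight $2^{-i}/n_0$ and intensity $\alpha_iq^d/n_0$. They are split evenly among the types $(e,v,v')\in[d]\times[q]^d\times[q]^d$. We call $(e,v)$ the *row* and $v'$ the *column* of a job. A job of $G_i$ is exposed

- to $(i,\Phi)$ if $i\ge1$ and the $e$th row of $\Phi$ is $v$, and
- to $(i+1,\Phi)$ if the first column of $\Phi$ is $v'$.

Instance $\mathcal I_2$ has, in addition, a group $G_*$ of $n_0$ jobs released at time $T$. Each has weight $W/n_0$ and intensity $\alpha_*/n_0$, and is exposed to all scales $(c+1,\Phi)$. The number $W$ is chosen below.

A scale $(i,\Phi)$ involves a $q^{-d}$ fraction of $G_{i-1}$, and either a $q^{-d}$ fraction of $G_i$ or all of $G_*$. Hence, in both instances,
$$\sum_j\Pr(P_j=L_\ell)\le2az^{-\ell},\qquad\sum_j\Pr(P_j>0)\le4a/z\le1/2.\tag{14}$$
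In particular, $\sum_j\mu_j\le L_s\le n_0$. Every job has $\mu_j\ge1/(\kappa n_0)$ and $E[P_j^2]\le L_s\mu_j$. So the number of jobs and all squared coefficients of variation are at most $2^{O(s\log z)}=2^{O(\kappa\log^2q)}$.

*Off-line policies.* We show that
$$\mathrm{OPT}(\mathcal I_1)\lesssim c+1,\qquad\mathrm{OPT}(\mathcal I_2)\lesssim WT.\tag{15}$$
We use two facts. First, the total time during which all machines are busy is at most $\sum_JP_J$, summed over all $m$-sets of the jobs being scheduled, where again $P_J=\min_{j\in J}P_j$. Second, the sum of $L_\ell\,z^{-\ell_1-\dots-\ell_m}$ over all $(\ell_1,\dots,\ell_m)$ with minimum $\ell$ is $1+O(1/z)$, where the $1$ comes from the constant tuple.

For $\mathcal I_2$, wait until time $T$, list-schedule $G_*$, and then schedule the rest. The jobs of $G_*$ have expected start time at most $T+O(\kappa\alpha_*^m)=O(T)$, and their sum of $w_j\mu_j$ is at most $W$. The cost of the other groups does not depend on $W$. So the second bound holds once $W$ is large enough.

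For $\mathcal I_1$, pass through the groups in the order $G_c,\dots,G_0$, starting each job as early as possible. Skip a job of $G_i$ in two cases:

1. A job of $G_i$ with the same row or the same column has been found to have positive length.
2. Jobs of $G_{i+1}$ with rows $(1,v_1),\dots,(d,v_d)$ have been found to have positive length, and the job's column consists of the first entries of $v_1,\dots,v_d$.

After the pass, list-schedule the skipped jobs. Since $\sum_j w_j\mu_j\le1$, it suffices to bound the weighted start times. These vanish if fewer than $m$ jobs are positive.

The total weight is at most $2$. By (14) and the two facts, realizations with exactly $m$ positive jobs, not all of equal length, contribute $O(sa^m/z)$. Realizations with more than $m$ positive jobs contribute $O(sa^m\cdot a/z)$. Both are $O(1)$.

Now suppose that exactly $m$ jobs are positive, all of length $L_\ell$, where $\ell=(i,\Phi)$. This has probability at most $(2\alpha_i)^m/L_\ell$. We claim that one of these jobs is skipped. Otherwise, by the first case, those in $G_i$ have distinct rows of $\Phi$, and at most one lies in $G_{i-1}$. As $m=d+1$, there are then $d$ jobs in $G_i$, carrying all rows of $\Phi$, and one job in $G_{i-1}$. But that job is skipped by the second case.

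Hence the pass ends at time $0$. The skipped jobs have weight $O(2^{-i}q^{-d})$ and start by time $L_\ell$. The scale thus contributes $O(\alpha_i^m2^{-i}q^{-d})=O(1/\kappa)$. Summing over the $s$ scales proves (15).

*Online policies.* Fix the random choices of the online policy, and use the orders of Lemma 4 for the vector in which all processing times are zero. Let $F$ be the set of jobs that the $\emptyset$-run starts before time $T$. This set is the same in both instances, and it is an initial segment of $\prec_\emptyset$.

For an $m$-set $J$, let $\omega(J)$ be the weight of all jobs at or after the last member of $J$ in $\prec_J$. Suppose that all members of $J$ are exposed to $\ell$. By (14), with probability at least $\frac12L_\ell^{-1}\prod_{j\in J}\theta_j$, they all have length $L_\ell$ and all other jobs have length zero. These events are disjoint. By Lemma 4(b), the cost of the policy on either instance is at least
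$$\frac12\sum_{(J,\ell)}\omega(J)\prod_{j\in J}\theta_j,\tag{16}$$
where the sum is over the pairs in which all of $J$ is exposed to $\ell$.

*Claim.* Let $j_0\in F$, and let $\nu$ be a positive integer. Let $R_1,\dots,R_d$ be disjoint sets of jobs outside $F$, each consisting of at least $2d\nu$ jobs of weight $w$. Then at least $\nu^d$ sets $J$, each made up of $j_0$ and one job from every $R_e$, satisfy $\omega(J)\ge\nu w$.

To prove the claim, begin with $I=\{j_0\}$. By Lemma 4(a), all of $R_1,\dots,R_d$ follow $j_0$ in $\prec_I$. Repeat the following step $d$ times. Scan $\prec_I$ from the last member of $I$ until $\nu$ jobs of some set $R_e$ not yet used have been passed, and add any one of these $\nu$ jobs to $I$.

By Lemma 4(a), the order up to the added job does not change. So this job becomes the last member of $I$. In each set that was still unused, the number of jobs behind the last member drops by at most $\nu$. Hence all $d$ steps are possible, and at the end at least $d\nu$ jobs of the set used last remain behind. Different choices give different sets $J$, because $\prec_J$ lists $J$ in the order of choice. This proves the claim.

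A *column class* of a group consists of its jobs with a given column. Call it *touched* if at least a $1/(8d)$ fraction of it lies in $F$. Call a group *touched* if at least half of its column classes are touched. At least one of the following three cases occurs.

*Case 1: $G_0$ is not touched.* With probability at least $1/2$, all processing times are zero. Then at least a quarter of $G_0$ starts at time $T$ or later. The cost on $\mathcal I_1$ is $\Omega(T)$.

*Case 2: $G_{i-1}$ is touched and $G_i$ is not, for some $1\le i\le c$.* Here $m\ge3$. For $e\in[d]$ and $y\in[q]$, let $G_i(e,y)$ be the set of the $n_0/(dq)$ jobs of $G_i$ whose row $(e,v)$ has first entry $y$ in $v$. Call this set *depleted* if more than $3/4$ of it lies in $F$.

Fewer than $q/4$ of these sets are depleted. Otherwise, the union of the depleted sets would make up the same fraction, at least $1/(4d)$, of every column class. Since $F$ misses less than a quarter of the union, it would contain at least half of this part in at least half of the column classes. Then $G_i$ would be touched.

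Consequently, for at least $3/4$ of all $v'=(y_1,\dots,y_d)\in[q]^d$, none of the sets $G_i(e,y_e)$ is depleted. For at least $1/4$ of all $v'$, the column class $v'$ of $G_{i-1}$ is also touched. These classes contain $\Omega(n_0)$ jobs $j_0\in F$.

For each such $j_0$, apply the claim with $R_e=G_i(e,y_e)\setminus F$ and $\nu=\lfloor n_0/(8d^2q)\rfloor$. The rows of the $d$ chosen jobs form a matrix $\Phi$ with first column $v'$, so all of $J$ is exposed to $(i,\Phi)$. By (16), the cost on $\mathcal I_1$ is at least a constant times
$$n_0\cdot\Big(\frac{n_0}q\Big)^d\cdot\frac{2^{-i}}q\cdot\Big(\frac{\alpha_iq^d}{n_0}\Big)^m=q^{d-1}=T.$$

*Case 3: $G_c$ is touched.* In $\mathcal I_2$, split $G_*$ into $d$ equal parts. Apply the claim to each of the $\Omega(n_0)$ jobs $j_0\in F\cap G_c$, with $\nu=\lfloor n_0/(2d^2)\rfloor$. Each resulting set is exposed to $\kappa/q^d$ common scales. By (16), the cost on $\mathcal I_2$ is at least a constant times
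$$n_0^m\cdot\frac\kappa{q^d}\cdot W\cdot\frac{\alpha_cq^d}{n_0}\Big(\frac{\alpha_*}{n_0}\Big)^d=WT\,\frac{\alpha_c}{\alpha_*}\ge WT^2.$$

Over the random choices of the policy, either Case 3 has probability at least $1/2$, or the union of Cases 1 and 2 does. By (15), the ratio of cost to optimum is $\Omega(T/(c+1))$ on one of the two instances. Given $\Delta$, choose $q$ as large as possible such that the bound $2^{O(\kappa\log^2q)}$ above is at most $\Delta$. Then $\kappa\gtrsim\log\Delta/(\log\log\Delta)^2$ and $c\lesssim\log\log\Delta$. Since $T=\kappa^{\gamma_m}$ and $1+2\gamma_m\le2$, the theorem follows. ∎

## 5 Concluding Remarks

Theorems 6 and 8 determine, up to powers of $\log\log\Delta$, how the competitive ratio grows with the variability of the jobs on any fixed number of identical machines. The lower bound rests solely on ignorance of future arrivals, and it needs only two distinct release dates. On two machines, Corollary 7 shows that efficient off-line policies do exponentially better than all online policies.

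The results have limits. Our constants and the powers of $\log\log\Delta$ grow with $m$, so the upper bound says nothing useful when $m$ is large compared with $\Delta$. For small $\Delta$, the guarantees of Schulz (2008) are better, and his policies need only the means. ASOS also needs tail probabilities, truncated means, and an advance bound on $\Delta$ or $n$. It remains open whether the advance bound can be dispensed with, and whether the factors of $\log\log$ in Theorem 6 and Corollary 7 are necessary.
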